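\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}

\title{On a one-step convergence proof for the adaptive deterministic block coordinate descent method with momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tan, Deng, Qiu and Guo on the linear convergence of the adaptive deterministic block coordinate descent method with momentum (mADBCD) for linear least-squares problems. Let $\beta$ be the momentum parameter. We add $\beta$ times the squared length of the last step to the squared error, and show by the Cauchy--Schwarz inequality that this sum contracts at every iteration. No expansion of cross terms and no lemma on second-order recurrences is needed. The resulting estimate implies the original one, has no prefactor, and allows the contraction factor to vary with the selected block. For consistent systems, the convergence theorem for the count sketch variant follows.
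\end{abstract}

\noindent\textbf{Keywords:} Linear least-squares problem, Block coordinate descent method, Heavy ball method, Lyapunov function, Convergence

\section{Introduction}\label{sec:1}
Let $\bA\in\mathbb{R}^{m\times n}$ have full column rank and let $\bb\in\mathbb{R}^m$. This paper concerns the iterative solution of the linear least-squares problem
\begin{equation}\label{eq:ls}
\min_{\bx\in\mathbb{R}^n}\|\bb-\bA\bx\|_2,
\end{equation}
whose only solution $\bx_\star=\bA^\dagger\bb$ is characterized by $\bA^T\bA\bx_\star=\bA^T\bb$.

\subsection{The coordinate and block coordinate descent methods}
A coordinate descent step minimizes \eqref{eq:ls} over one unknown. Leventhal and Lewis \cite{LL} proved linear convergence in expectation when this unknown is chosen at random, and in 2019 Bai and Wu \cite{BW} introduced a greedy randomized choice. In 2022, Chen and Huang \cite{CH} gave the fast block coordinate descent (FBCD) method, which performs an exact line search along a direction supported on a greedily chosen block. In 2024, Tan, Deng, Qiu and Guo \cite{TDQG} combined this line search with a new block rule and with Polyak's momentum term \cite{Pol}. They called the result the mADBCD method, and their main theorem \cite[Theorem 3.1]{TDQG} gives an explicit linear rate for it.

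\subsection{The analysis of methods with momentum}
Loizou and Richt\'arik \cite{LR} analyzed projection methods with momentum by expanding the squared error $F^{(k+1)}$ and estimating the terms separately. This leads to an inequality $F^{(k+1)}\le\gamma_1F^{(k)}+\gamma_2F^{(k-1)}$, which is solved by a separate lemma. Wu, Zuo and Wang \cite{WZW} applied this scheme to greedy deterministic row-action methods, and Su, Han, Zeng and Xie \cite{SHZX} sharpened its constants. The proof in \cite{TDQG} has the same form as that in \cite{SHZX}: a four-term expansion, two polarization identities, and the recurrence lemma.

Morshed and Noor-E-Alam \cite[Theorem 4.3]{MN} took another route for linear feasibility problems. They bounded the error and the step length together, in terms of the eigenvalues of a $2\times2$ matrix. Theirs is the closest earlier argument to ours, and we take from it the idea of estimating each of these two quantities by the triangle inequality.

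In this paper, we combine the two quantities into one energy. Lyapunov functions made of the objective and a multiple of the squared step are classical for the heavy ball method; see, e.g., \cite{Sun}. Our observation is that, when the multiple is $\beta$, the Cauchy--Schwarz inequality bounds both parts of the new energy by the old energy, and the resulting factor is at least as good as the rate in \cite{TDQG}. This replaces the expansion, the polarization identities and the recurrence lemma, and it needs no matrix recurrence. The only estimate retained from \cite{TDQG} is the lower bound on the progress of one line search, which is proved again in \eqref{eq:gain}.

Section \ref{sec:2} fixes the notation. Section \ref{sec:3} contains the method, the theorem and its complete proof. Section \ref{sec:4} deduces the result for the count sketch variant, and Section \ref{sec:5} concludes.

\section{Necessary notation and preliminary results}\label{sec:2}
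\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $\|\by\|_{\bA^T\bA}=\|\bA\by\|_2$, and $\mathbf{e}_j$ is the $j$th coordinate vector. For $J\subseteq[n]$, the matrix $\bA_J$ consists of the columns of $\bA$ indexed by $J$. The extreme singular values are $\sigma_{\min}(\cdot)$ and $\sigma_{\max}(\cdot)$, so that
\[
\|\bA\by\|_2\ge\sigma_{\min}(\bA)\|\by\|_2\ \text{ for all }\by,\qquad
\|\bA\by\|_2\le\sigma_{\max}(\bA_J)\|\by\|_2\ \text{ for $\by$ supported on $J$}.
\]
Together with $\|\bA\by\|_2^2\le\|\by\|_2\|\bA^T\bA\by\|_2$, the first of these gives
\begin{equation}\label{eq:sv}
\|\bA^T\bA\by\|_2\ge\sigma_{\min}(\bA)\|\bA\by\|_2 .
\end{equation}

\section{The mADBCD method and its convergence}\label{sec:3}
We recall the method in Algorithm \ref{alg} and then prove its convergence. As in \cite{TDQG}, the iteration stops if it reaches $\bx_\star$. Statements about step $k$ refer to the steps that are performed.

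\begin{algorithm}[ht]
\caption{The mADBCD method \cite{TDQG}}\label{alg}
\KwIn{$\bA$, $\bb$, $\beta\ge0$ and $\bx^{(0)}=\bx^{(1)}\in\mathbb{R}^n$.}
\For{$k=1,2,\dots$}{
Compute $\bs^{(k)}=\bA^T(\bb-\bA\bx^{(k)})$, and stop if $\bs^{(k)}=\mathbf{0}$\;
Put $\tau_k=\{j\in[n]: |\bs^{(k)}_j|^2\ge\|\bs^{(k)}\|_2^2/n\}$ and $\eta_k=\sum_{j\in\tau_k}\bs^{(k)}_j\mathbf{e}_j$\;
Put $\displaystyle\bx^{(k+1)}=\bx^{(k)}+\frac{\eta_k^T\bs^{(k)}}{\|\bA\eta_k\|_2^2}\,\eta_k+\beta(\bx^{(k)}-\bx^{(k-1)})$\;
}
\end{algorithm}

The rate is expressed through the numbers
\begin{equation}\label{eq:alpha}
\alpha_k=\frac{|\tau_k|\,\sigma_{\min}^2(\bA)}{n\,\sigma_{\max}^2(\bA_{\tau_k})}.
\end{equation}
Part (ii) of the following theorem is \cite[Theorem 3.1]{TDQG}, with the dependence of its constants on $k$ made precise; see Remark \ref{rem:k}.

\begin{theorem}\label{thm:main}
Let $\bA\in\mathbb{R}^{m\times n}$ have full column rank, and let $\bb\in\mathbb{R}^m$, $\beta\ge0$ and $\bx^{(0)}\in\mathbb{R}^n$ be arbitrary.
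\begin{enumerate}
\item[(i)] The mADBCD iterates are well defined, $0<\alpha_k\le1$, and
\begin{equation}\label{eq:product}
\|\bx^{(k+1)}-\bx_\star\|_{\bA^T\bA}^2\le\prod_{j=1}^k\bigl((1+\beta)^2-\alpha_j\bigr)\,\|\bx^{(0)}-\bx_\star\|_{\bA^T\bA}^2 .
\end{equation}
\item[(ii)] Let $\alpha\in(0,1]$ be a lower bound for the $\alpha_k$, for example their minimum, and assume that $\gamma_1+\gamma_2<1$, where
\[
\gamma_1=1+3\beta+2\beta^2-(3\beta+1)\alpha,\qquad \gamma_2=2\beta^2+\beta .
\]
Put $q=\frac12\bigl(\gamma_1+\sqrt{\gamma_1^2+4\gamma_2}\bigr)$ and $\tau=q-\gamma_1$. Then $\gamma_1+\gamma_2\le q<1$, the iterates converge to $\bx_\star$, and
\begin{equation}\label{eq:rate}
\|\bx^{(k+1)}-\bx_\star\|_{\bA^T\bA}^2\le q^k(1+\tau)\,\|\bx^{(0)}-\bx_\star\|_{\bA^T\bA}^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Define the error, the last step and the energy by
\[
\bu_k=\bA(\bx^{(k)}-\bx_\star),\qquad \bv_k=\bu_k-\bu_{k-1},\qquad V_k=\|\bu_k\|_2^2+\beta\|\bv_k\|_2^2 .
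\]
The normal equations give $\bs^{(k)}=-\bA^T\bu_k$. If $\bs^{(k)}=\mathbf 0$, then $\bx^{(k)}=\bx_\star$. Otherwise $\eta_k$ retains an entry of $\bs^{(k)}$ of largest modulus, so $\bA\eta_k\ne\mathbf 0$ and step $k$ is defined. It reads
\begin{equation}\label{eq:step}
\bu_{k+1}=(\bu_k-\bp_k)+\beta\bv_k,\qquad \bv_{k+1}=-\bp_k+\beta\bv_k,
\end{equation}
where $\bp_k=\frac{(\bA\eta_k)^T\bu_k}{\|\bA\eta_k\|_2^2}\bA\eta_k$ is the orthogonal projection of $\bu_k$ onto the line spanned by $\bA\eta_k$. By $\eta_k^T\bs^{(k)}=\|\eta_k\|_2^2$, the definition of $\tau_k$ and \eqref{eq:sv},
\begin{equation}\label{eq:gain}
\|\bu_k\|_2^2\ge\|\bp_k\|_2^2=\frac{\|\eta_k\|_2^4}{\|\bA\eta_k\|_2^2}
\ge\frac{\|\eta_k\|_2^2}{\sigma_{\max}^2(\bA_{\tau_k})}
\ge\frac{|\tau_k|\,\|\bs^{(k)}\|_2^2}{n\,\sigma_{\max}^2(\bA_{\tau_k})}
\ge\alpha_k\|\bu_k\|_2^2 .
\end{equation}
Hence $0<\alpha_k\le1$, and $\|\bu_k-\bp_k\|_2^2\le(1-\alpha_k)\|\bu_k\|_2^2$ by Pythagoras' theorem. Applying the triangle and Cauchy--Schwarz inequalities to \eqref{eq:step}, we get
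\begin{equation}\label{eq:cs}
\begin{aligned}
\|\bu_{k+1}\|_2^2&\le\bigl(\sqrt{1-\alpha_k}\,\|\bu_k\|_2+\beta\|\bv_k\|_2\bigr)^2\le(1-\alpha_k+\beta)V_k,\\
\|\bv_{k+1}\|_2^2&\le\bigl(\|\bu_k\|_2+\beta\|\bv_k\|_2\bigr)^2\le(1+\beta)V_k .
\end{aligned}
\end{equation}
The first line plus $\beta$ times the second is
\[
V_{k+1}\le\bigl((1+\beta)^2-\alpha_k\bigr)V_k .
\]
Since $\|\bu_{k+1}\|_2^2\le V_{k+1}$ and $V_1=\|\bu_0\|_2^2$, this proves \eqref{eq:product}.

(ii) As $\tau\ge0$, it only remains to check that the constants satisfy
\begin{equation}\label{eq:const}
\gamma_1+\gamma_2\le q<1\qquad\text{and}\qquad \rho:=(1+\beta)^2-\alpha\le q .
\end{equation}
Note that $\gamma_1=(1+3\beta)(1-\alpha)+2\beta^2\ge0$, so $\beta\le\gamma_2<1$. If $\beta=0$, then $q=\gamma_1=\rho$ and we are done. Otherwise $q>0$ and $q=\gamma_1+\gamma_2/q$. Thus $q\ge1$ would force $q\le\gamma_1+\gamma_2<1$. So $q<1$, and then $q\ge\gamma_1+\gamma_2$. Finally, $1/q\ge2-q\ge1$ gives $q\ge\gamma_1+2\beta^2+\beta(2-q)$, whence
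\[
(1+\beta)q\ge(1+3\beta)(1-\alpha)+2\beta+4\beta^2
\ge(1+\beta)(1-\alpha)+2\beta+3\beta^2+\beta^3=(1+\beta)\rho .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:k}
In \cite{TDQG}, $\gamma_1$ is written with $\alpha_k$ in place of $\alpha$, but the proof uses it as a constant valid at every step. The $\alpha_k$ take finitely many values, so the hypothesis of \cite{TDQG} holds at every step exactly when ours holds for $\alpha=\min_k\alpha_k$. In that case, let $q_j$ be the value of $q$ computed from $\alpha_j$. Then \eqref{eq:product} and \eqref{eq:const} also give the step-dependent bound with $q_1\cdots q_k$ in place of $q^k(1+\tau)$.

One cannot instead compute the constants in \eqref{eq:rate} from the last block alone. Take $\bA=\operatorname{diag}(10,1,1,1,1)$, $\bb=(1,5,5,5,4)^T$, $\bx^{(0)}=\mathbf 0$ and $\beta=0$. Then $\tau=0$, $\tau_1=\{1\}$, $\tau_2=\{2,3,4\}$ and $q_2=2/5$, but $\|\bu_3\|_2^2=16>14.72=q_2^2\|\bu_0\|_2^2$.
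\end{remark}

\begin{remark}\label{rem:range}
For small $\alpha$, the condition $\gamma_1+\gamma_2<1$ admits $\beta$ up to about $\alpha/4$. Estimate \eqref{eq:product} gives linear convergence for $\beta<\sqrt{1+\alpha}-1$, which is about $\alpha/2$. A different weight gives more. Let $0<\beta\le\sqrt\alpha$, and put
\[
c=\beta/\sqrt\alpha\le1,\qquad W_k=\|\bu_k\|_2^2+c\|\bv_k\|_2^2,\qquad \theta_k=\|\bp_k\|_2^2/\|\bu_k\|_2^2\ge\alpha .
\]
As in \eqref{eq:cs}, we have $\|\bu_{k+1}\|_2^2\le(1-\theta_k+\beta\sqrt\alpha)W_k$ and $\|\bv_{k+1}\|_2^2\le(\theta_k+\beta\sqrt\alpha)W_k$. Therefore
\[
W_{k+1}\le\bigl(1-\alpha+2\beta\sqrt\alpha+\beta^2\bigr)W_k,
\]
and the method converges linearly whenever $\beta<(\sqrt2-1)\sqrt\alpha$.
\end{remark}

\section{The CS-mADBCD method and its convergence}\label{sec:4}
A count sketch matrix $\bS\in\mathbb{R}^{d\times m}$ has independent columns. The only nonzero entry of column $i$ is a uniformly random sign, placed in an independent uniformly random row $h(i)$. The CS-mADBCD method of \cite{TDQG} is Algorithm \ref{alg} applied to $\bS\bA$ and $\bS\bb$; we denote its blocks by $\tilde\tau_k$. It is known \cite{NN,Wood} that if $0<\delta,\epsilon<1$ and $d\ge(n^2+n)/(\delta\epsilon^2)$, then with probability at least $1-\delta$,
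\begin{equation}\label{eq:embed}
(1-\epsilon)\|\bA\by\|_2\le\|\bS\bA\by\|_2\le(1+\epsilon)\|\bA\by\|_2\qquad\text{for all }\by\in\mathbb{R}^n .
\end{equation}
Theorem \ref{thm:main} now yields \cite[Theorem 4.1]{TDQG} for consistent systems.

\begin{theorem}\label{thm:cs}
Assume that $\bA\bx_\star=\bb$ and that \eqref{eq:embed} holds, and put $\kappa=(1+\epsilon)^2/(1-\epsilon)^2$. Let $\alpha\in(0,1]$ be a lower bound for the numbers $|\tilde\tau_k|\sigma_{\min}^2(\bA)/(n\sigma_{\max}^2(\bA_{\tilde\tau_k}))$, and assume that $\tilde\gamma_1+\tilde\gamma_2<1$, where
\[
\tilde\gamma_1=\kappa(1+3\beta+2\beta^2)-(3\beta+1)\alpha,\qquad\tilde\gamma_2=\kappa(2\beta^2+\beta).
\]
Put $\tilde q=\frac12\bigl(\tilde\gamma_1+\sqrt{\tilde\gamma_1^2+4\tilde\gamma_2}\bigr)$ and $\tilde\tau=\tilde q-\tilde\gamma_1$. Then $\tilde\gamma_1+\tilde\gamma_2\le\tilde q<1$, and the CS-mADBCD iterates are well defined and satisfy
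\[
\|\bx^{(k+1)}-\bx_\star\|_{\bA^T\bA}^2\le\tilde q^{\,k}(1+\tilde\tau)\,\|\bx^{(0)}-\bx_\star\|_{\bA^T\bA}^2 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:embed}, the matrix $\bS\bA$ has full column rank and its numbers \eqref{eq:alpha} are at least $\alpha/\kappa$. By consistency, $\bx_\star$ solves the sketched problem. Apply Theorem \ref{thm:main} to that problem with the lower bound $\alpha/\kappa$. Its constants are $\gamma_i=\tilde\gamma_i/\kappa\ge0$, so \eqref{eq:const} gives $\rho=(1+\beta)^2-\alpha/\kappa\le q\le\tilde q$. By \eqref{eq:product} and \eqref{eq:embed},
\[
\|\bx^{(k+1)}-\bx_\star\|_{\bA^T\bA}^2\le\kappa\rho^k\,\|\bx^{(0)}-\bx_\star\|_{\bA^T\bA}^2 .
\]
The inequalities $\tilde\gamma_1+\tilde\gamma_2\le\tilde q<1$ are proved exactly as for $q$. Since $\gamma_1\ge1-\alpha/\kappa$ and $2\gamma_2\ge2\beta+\beta^2$, we have
\[
\kappa\rho\le\tilde\gamma_1+2\tilde\gamma_2\le\tilde q+\tilde\gamma_2=\tilde q(1+\tilde\tau).
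\]
This proves the estimate for $k\ge1$, and it is trivial for $k=0$.
\end{proof}

\begin{remark}
The statement in \cite{TDQG} does not assume consistency, but this assumption cannot be dropped. Take $n=1$, $\bA=(1,0,\dots,0)^T$, $\bb_i=2^i$, $\beta=0$ and $\epsilon=1/10$. With $\alpha=1$ we have $\tilde\gamma_1+\tilde\gamma_2=\kappa-1<1$. After at most one step the method stops at the sketched solution $2+\sum_{i\ge2,\,h(i)=h(1)}\pm2^i$. This equals $\bx_\star=2$ only if the sum is empty. That event has probability $(1-1/d)^{m-1}$, which tends to $0$ as $m\to\infty$ with $d$ fixed.
\end{remark}

\section{Conclusion}\label{sec:5}
The convergence theorem for the mADBCD method follows from the one-step inequality $V_{k+1}\le((1+\beta)^2-\alpha_k)V_k$. The block rule enters only through \eqref{eq:gain}, so the same proof covers every iteration of the form \eqref{eq:step} in which $\bp_k$ is an orthogonal projection of $\bu_k$ with $\|\bp_k\|_2^2\ge\alpha_k\|\bu_k\|_2^2$. Like the bound in \cite{TDQG}, our bounds are best at $\beta=0$. They therefore do not explain the acceleration by momentum seen in the experiments of that paper.

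\end{document}
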